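# Whose Heteroskedasticity Matters When Testing the Null of Cointegration?

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks whether the volatility of the errors or that of the regressors invalidates the tabulated critical values of Shin (1994, Econometric Theory)-type tests. We evaluate the null distribution of Hanck and Massing (2021) for additive nonlinear regressions as the number of regressors grows, and find that a Lewis weight of the regressors' spot covariance governs it. In linear regressions, error heteroskedasticity alone gives an explicit limiting size below one half. Any nonconstant common volatility of the regressors drives the size to one, whatever the errors do. Polynomial terms act like regressor heteroskedasticity even when all innovations are homoskedastic.

## 1 Introduction

Variance breaks can enter a cointegrating regression in two places: the equilibrium error and the innovations of the integrated regressors. Both affect the null distribution of residual-based tests. A natural diagnostic, used by Hanck and Massing (2021) for environmental Kuznets curves and money demand, is the variance profile of the residuals. It looks only at the first place. Which of the two does the damage, and in which direction?

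The test in question is Shin's (1994) extension of the stationarity test of Kwiatkowski et al. (1992). Cavaliere and Taylor (2006) showed that variance breaks can cause spurious rejections, and proposed a fixed-regressor wild bootstrap. Choi and Saikkonen (2010) treated nonlinear relations, and Wagner and Hong (2016) polynomial ones. Hanck and Massing (2021) combined nonlinearity with heteroskedasticity. This literature expresses the null distribution as a Brownian functional and explores it by simulation.

Our contribution is to evaluate that functional when the number $d$ of regressors is large. Let $\eta$ be the limit of the test statistic, and let $v(s)$ be the error variance at sample fraction $s$, normalized to integrate to one. In a linear regression whose regressors share the volatility $\sigma(s)$, we prove

$$4d\,\eta\stackrel{p}{\to}\frac12\int_0^1\!\!\int_0^1 v(s)\left(\frac{\sigma(s)}{\sigma(r)}+\frac{\sigma(r)}{\sigma(s)}\right)dr\,ds. \tag{1}$$

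The limit equals one if $\sigma$ is constant and exceeds one otherwise. In the second case the size of the tabulated test tends to one, even with homoskedastic errors. In the first case the size tends to

$$1-\Phi\left(\frac{2\,\Phi^{-1}(1-\alpha)}{\sqrt{3+\int_0^1v^2}}\right), \tag{2}$$

where $\alpha<1/2$ is the nominal level. Formula (1) is a special case of a theorem for matrix-valued volatility and additive nonlinear regressions.

Relative to Cavaliere and Taylor (2006) and Hanck and Massing (2021), we thus obtain the sign and magnitude of the distortion analytically. High-dimensional cointegration theory (Onatski and Wang, 2018; Bykhovskaya and Gorin, 2022) concerns canonical correlations in linear vector autoregressions. To our knowledge, the large-$d$ limit of Shin's statistic is new even without heteroskedasticity.

The main difficulty is that $\eta$ involves a projection on many dependent, non-Gaussian processes. We approximate it by a regression with independent Gaussian rows indexed by local frequencies. Several ingredients are borrowed. Onatski and Wang (2018) also reach the frequency domain through low-rank perturbations. Lemma 3 adapts an argument of Hinrichs et al. (2021). Lemma 4 is a version, for infinitely many weighted rows, of deterministic equivalents such as those of Benaych-Georges and Couillet (2016). The resulting fixed-point equation turns out to be that of Lewis (1978), and we handle it with the contraction of Cohen and Peng (2015).

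Section 2 states the model and assumptions. Section 3 presents the limit theory, and Section 4 works out examples. Section 5 concludes. Proofs are in Appendix A.

Regarding notation, integrals without limits are over $[0,1)$, and bounded functions also act as multiplication operators. We write $|\cdot|$ for the norm of a vector or the length of an interval, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the Schatten norm. Positive constants $c,C$ may change from line to line and do not depend on $d$. Limits are taken as $d\to\infty$.

## 2 The Model and Assumptions

Consider the cointegrating regression

$$y_t=\sum_{l=0}^q\delta_lt^l+\sum_{j=1}^dg_j(x_{jt},\theta_j)+u_t,\qquad t=1,\dots,T,$$

with $q\ge0$ fixed. Let $\phi_j=\partial g_j/\partial\theta_j$ at the true parameter, and let $k$ be the total dimension of $(\theta_1,\dots,\theta_d)$. The rescaled regressors converge to $X(s)=\int_0^s\Omega^{1/2}dW$, where $W$ is a standard $d$-dimensional Brownian motion. Put

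$$Y=(\phi_1(X_1)',\dots,\phi_d(X_d)')',\qquad K(s)=(1,s,\dots,s^q,Y(s)')',\qquad\mathcal K=\int KK'.$$

The null limit as $T\to\infty$ in Theorem 1 of Hanck and Massing (2021) is

$$\eta=\int_0^1\left(B_v(s)-\Big(\int_0^sK\Big)'\mathcal K^{-1}\int K\,dB_v\right)^2ds. \tag{3}$$

Here $B_v(s)=\int_0^s\sqrt v\,dB$, the standard Brownian motion $B$ is independent of $W$, and $v$ is the normalized local long-run variance of the leads-and-lags error.

We take (3) as the definition of $\eta$. The *size* of a test is the probability that $\eta$ exceeds its critical value. This is the asymptotic rejection rate for any data generating process under which the statistic converges to (3). Our limits are therefore sequential, with $T\to\infty$ first.

**Assumption 1.** *The functions $\Omega$ and $v$ are nonrandom, $v$ does not depend on $d$, and $\int v=1$.*

*(i) The values of $v$ and the eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$, with $C_0$ independent of $d$.*

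*(ii) For each $\epsilon>0$ there is a finite partition of $[0,1)$ into left-closed intervals, independent of $d$, on each of which $v$ and $\Omega$ oscillate by at most $\epsilon$ (in operator norm).*

Part (ii) holds for càdlàg $v$ and $\Omega=\sigma^2I$ with càdlàg $\sigma$. It also permits changing correlations and groups of regressors with different breaks.

**Assumption 2.** *The $\phi_j$ belong to a fixed finite set of real-analytic vector functions on $\mathbb R$ whose second derivatives grow at most polynomially. The first component of $\phi_j(x)$ is $x$. The components of $\phi_j$ and the constant function are linearly independent.*

This covers linear terms, polynomials, and identified logistic smooth transitions with a linear part. It implies $d\le k\le Cd$.

Let $\psi_j(s)=\dot\phi_j(X_j(s))$, where the dot denotes the derivative. Let $D$ be the $k\times d$ block-diagonal matrix with blocks $\psi_j$. The spot covariance matrix of $Y$ is $\Gamma=D\Omega D'$. We summarize it by

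$$\ell(s)=k^{-1}\operatorname{tr}\Big[\Gamma(s)\Big(\int\Gamma\Big)^{-1}\Big].$$

This probability density is the regressors' counterpart of $v$.

**Lemma 1.** *Under Assumptions 1 and 2, $\int\Gamma$ and $\mathcal K$ are almost surely invertible, $\inf\ell\ge c$, and $\sup\ell=O_p(1)$.*

## 3 The Null Distribution with Many Regressors

### 3.1 Roadmap

Section 3.2 defines a density $w$ that describes how the regression spreads its $k$ degrees of freedom over time. Section 3.3 derives the first-order behavior of $\eta$ from it. Section 3.4 treats the fluctuations and the consequences for size.

### 3.2 The leverage profile

For a function $u$ bounded away from zero and infinity, define

$$(\mathcal T_\Gamma u)(s)=\left(k^{-1}\operatorname{tr}\Big[\Gamma(s)\Big(\int\Gamma/u\Big)^{-1}\Big]\right)^{1/2}.$$

**Lemma 2.** *Let $\Gamma$ be any bounded, measurable, positive semidefinite matrix function with $\int\Gamma>0$ and $\inf\ell>0$.*

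*(i) $\mathcal T_\Gamma$ has a unique fixed point $w=w[\Gamma]$. It satisfies $\int w=1$ and $\inf\ell\le w\le\sup\ell$. For every $u$,*
$$\sup|\log(u/w)|\le2\sup|\log(\mathcal T_\Gamma u/u)|. \tag{4}$$

*(ii) $\displaystyle\int\frac1w\ge1+\frac{(\int\sqrt\ell)^{-2}-1}{\sup\ell}$.*

The function $w$ is a matrix-valued version of the $\ell_1$ Lewis weight. With $G=\int\Gamma/w$, set

$$(Pf)(s)=\frac{\operatorname{tr}\big[\Gamma(s)\,G^{-1}\big(\int f\Gamma/w\big)G^{-1}\big]}{k\,w(s)^2}.$$

The operator $P$ preserves positivity, satisfies $P1=1$, and is self-adjoint in $L^2(w\,ds)$. We can therefore define

$$b=w\,(2-P)^{-1}(w^{-2})=w\sum_{n\ge0}2^{-n-1}P^n(w^{-2}). \tag{5}$$

It follows that $b\ge1/(2w)$ and $\int b=\int1/w$. Both $w$ and $b$ depend on the regressors only.

### 3.3 First-order limit

**Theorem 1.** *Under Assumptions 1 and 2,*

*(i) $4k\,\eta=\int bv+o_p(1)$;*

*(ii) $k^{-1}\int_0^sK'\mathcal K^{-1}K=\int_0^sw+o_p(1)$ for every $s\in[0,1]$.*

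Part (ii) identifies $w$ as the limiting shape of the diagonal of the hat matrix.

If $\ell\equiv1$, then $w\equiv b\equiv1$, and the error variance drops out of part (i). If instead $v\equiv1$, then $4k\eta$ is close to $\int1/w$. By Lemma 2(ii), this exceeds one unless $\ell=1$ almost everywhere. The regression spends too many degrees of freedom on periods in which the regressors are volatile, and so leaves large partial sums of residuals in the quiet periods.

### 3.4 Fluctuations and size

**Theorem 2.** *Let Assumption 1 hold, let the regression be linear, and let $\Omega$ be constant over time. Then*

$$\sqrt d\,(4d\,\eta-1)\stackrel{w}{\to}N\Big(0,\ \tfrac12\big(3+\textstyle\int v^2\big)\Big).$$

Let $c_k(\alpha)$ be Shin's critical value for $k$ regressors. This is the $(1-\alpha)$-quantile of (3) in the linear model with $\Omega=I_k$, $v\equiv1$ and the same $q$.

**Corollary 1.** *We have $4k\,c_k(\alpha)=1+\Phi^{-1}(1-\alpha)\sqrt{2/k}+o(k^{-1/2})$. Under Assumptions 1 and 2, the test based on $c_k(\alpha)$ behaves as follows.*

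*(i) If the regression is linear and $\Omega$ is constant, its size tends to (2).*

*(ii) Let the regression be linear and $\Omega(s)=\sigma^2(s)\Omega_0$, where $\sigma>0$ does not depend on $d$. Then (1) holds. Unless $\sigma$ is constant almost everywhere, the size tends to one for every $v$.*

*(iii) In the general model, the size tends to one if $v\equiv1$ and $\Pr(\int\sqrt\ell\le1-c)\to1$ for some $c>0$.*

**Remark 1.** Common volatility cannot be dropped from part (ii). Let three quarters of the regressors have variance $1$ before $s=1/2$ and $\epsilon$ afterwards. Let the others have the reverse pattern, and let all be independent. As $\epsilon\to0$, the two values of $w$ tend to $(3/2,1/2)$ and those of $b$ to $(2/3,2)$. If $\int_0^{1/2}v>3/4$, the size therefore tends to zero for small $\epsilon$.

## 4 Examples

### 4.1 Linear regression model

Let $\sigma$ be multiplied by $r$ at the break fraction $\tau$, and put $\kappa=(r-1)^2/(2r)$. Then $b=1+(1-\tau)\kappa$ before the break and $b=1+\tau\kappa$ after it. Table 1 evaluates (1) and (2) for the break dates and magnitudes used by Hanck and Massing (2021).

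*Table 1. Limits as $d\to\infty$, computed from (1) and (2). The nominal level is 5%.*

| $\tau$ | Variance ratio | Break in errors only: size | Break in regressors only: $4d\eta$ | Break in both: $4d\eta$ |
|---|---|---|---|---|
| 0.1 | 1/16 | 11.1% | 1.20 | 1.69 |
| 0.1 | 16 | 5.2% | 1.20 | 1.12 |
| 0.5 | 1/16 or 16 | 6.6% | 1.56 | 1.56 |
| 0.9 | 1/16 | 5.2% | 1.20 | 1.12 |
| 0.9 | 16 | 11.1% | 1.20 | 1.69 |

In the last two columns the limiting size is 100% throughout. With one regressor and no intercept, Hanck and Massing (2021, Table 2) find that upward breaks make the tabulated test conservative. That pattern does not persist with many regressors.

The table also shows why the bootstrap needs wild multipliers as well as fixed regressors. Critical values that condition on $X$ but impose $v\equiv1$ converge, after multiplication by $4d$, to the fourth column. With a break in both series, the resulting size tends to one in the first row and to zero in the second. Error heteroskedasticity can thus have a first-order effect once the regressors are heteroskedastic.

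### 4.2 Polynomial cointegrating regression

**Proposition 1.** *Let $\phi_j(x)=(x,\dots,x^p)'$ for all $j$, with $p\ge2$ fixed.*

*(i) If $\Omega=I$, then $\int|\ell-\ell_p|\stackrel{p}{\to}0$ for a nonrandom continuous density $\ell_p$ on $[0,1]$ with $\ell_p(1)=(p+1)/2$. If also $v\equiv1$, the test based on $c_{pd}(\alpha)$ has size tending to one.*

*(ii) Use instead the correct critical values for this polynomial model under $\Omega=I$ and $v\equiv1$. Fix $\tau\in(0,1)$ and $v$ as in Assumption 1, and let $\Omega=\sigma^2I$ have one break at $\tau$. For every sufficiently large break, upward or downward, the size tends to one.*

It is known that powers of an integrated process should not be treated as further $I(1)$ regressors (Wagner and Hong, 2016). Part (i) gives the direction and eventual severity of the error.

## 5 Concluding remarks

With many regressors, whether the null distribution stays at its tabulated location for every error variance depends on the regressors' profile $\ell$. A flat residual variance profile is therefore no justification for using the tables. Nonlinear terms and variance breaks in the regressors act through the same channel, by making leverage uneven over time.

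We have not treated joint growth of $d$ and $T$, and Theorem 1 comes without a rate. How well the limits describe regressions with only a few regressors remains to be examined.

## References

Benaych-Georges, F. and Couillet, R. (2016). Spectral analysis of the Gram matrix of mixture models. *ESAIM: Probability and Statistics*, 20.

Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *Annals of Statistics*, 50.

Cavaliere, G. and Taylor, A. M. R. (2006). Testing the null of co-integration in the presence of variance breaks. *Journal of Time Series Analysis*, 27.

Choi, I. and Saikkonen, P. (2010). Tests for nonlinear cointegration. *Econometric Theory*, 26.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proceedings of STOC 2015*.

Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53.

Hanck, C. and Massing, T. (2021). Testing for nonlinear cointegration under heteroskedasticity. arXiv:2102.08809, revised version.

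Hinrichs, A., Krieg, D., Novak, E., Prochno, J., and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. *Transactions of the AMS*, 374.

Kwiatkowski, D., Phillips, P. C. B., Schmidt, P., and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. *Journal of Econometrics*, 54.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63.

Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. *Econometrica*, 86.

Shin, Y. (1994). A residual-based test of the null of cointegration against the alternative of no cointegration. *Econometric Theory*, 10.

Wagner, M. and Hong, S. H. (2016). Cointegrating polynomial regressions: fully modified OLS estimation and inference. *Econometric Theory*, 32.

## A Proofs

On $L^2[0,1]$, let $(Jf)(s)=\int_0^sf$. Let $M$ project onto the orthogonal complement of the components of $K$, and put $A=MJ^*JM$. The process squared in (3) is $\int(M1_{[0,s]})\,dB_v$. Given $X$, it is Gaussian with covariance operator $JMvMJ^*$. Hence $\eta$ is conditionally a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\sqrt vA\sqrt v$, and

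$$E(\eta\mid X)=\operatorname{tr}(Av),\qquad\operatorname{Var}(\eta\mid X)=2\operatorname{tr}(AvAv). \tag{6}$$

### Proof of Lemma 1

Let $\Delta_j=\int\psi_j\psi_j'$. We first show that

$$\sup_{d,j}E\|\Delta_j^{-1}\|^r<\infty\quad\text{for every }r>0. \tag{7}$$

The components of $\dot\phi_j$ are analytic and linearly independent. Their Taylor polynomials at zero of some order $n$ are therefore linearly independent. Since the remainder is $O(|x|^{n+1})$, it follows that
$$\sup_{0\le x\le\delta}|a'\dot\phi_j(\pm x)|\ge c\delta^n$$
for either sign, all unit vectors $a$ and all $\delta\le1$.

Take $\delta=\min(1,\sup|X_j|)$, and let $U$ be one plus the $1/4$-Hölder constant of $\psi_j$. Then $|a'\psi_j|\ge c\delta^n/2$ on an interval of length at least $c'(\delta^n/U)^4$. Hence $\|\Delta_j^{-1}\|\le CU^4\delta^{-6n}$. The process $X_j$ is a Brownian motion run at a deterministic speed in $[1/C_0,C_0]$. Thus $U$ and $1/\delta$ have uniformly bounded moments of all orders, which proves (7).

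Since $C_0^{-1}DD'\le\Gamma\le C_0DD'$, we obtain $\int\Gamma>0$ and
$$\sup\ell\le Ck^{-1}\sum_j\sup|\psi_j|^2\,\|\Delta_j^{-1}\|=O_p(1).$$
For $a\ne0$, the process $a'Y$ has positive quadratic variation and is not a polynomial in $s$. So $\mathcal K>0$.

Finally, let $\Upsilon$ select the $d$ linear coordinates, so that $\Upsilon'\Gamma\Upsilon=\Omega$. Then $(\int\Gamma)^{-1}\ge\Upsilon(\int\Omega)^{-1}\Upsilon'$, which gives $\ell\ge d/(kC_0^2)$. ∎

### Proof of Lemma 2

(i) The map $\mathcal T_\Gamma$ is monotone and homogeneous of degree $1/2$. It is therefore a $1/2$-contraction for the complete metric $\sup|\log(u_1/u_2)|$. This gives existence, uniqueness and (4). Next, $\int w=\int w^2/w=k^{-1}\operatorname{tr}I=1$. The bounds on $w$ follow from $\ell\inf w\le w^2\le\ell\sup w$.

(ii) A linear change of coordinates lets us assume $\int\Gamma=I$. Put $u=\sqrt\ell/\int\sqrt\ell$ and $G_u=\int\Gamma/u$. For a unit eigenvector $e$ of $G^{-1/2}G_uG^{-1/2}$, the function $p_e=e'G^{-1/2}\Gamma G^{-1/2}e/w$ is a probability density, and the eigenvalue is $\int p_ew/u$. Over an orthonormal eigenbasis, the $p_e$ sum to $kw$. Jensen's inequality gives
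$$\log\det(G^{-1}G_u)\ge k\int w\log(w/u)\ge0.$$
By the inequality of arithmetic and geometric means,
$$\Big(\int\sqrt\ell\Big)^2\int w^2=\frac{\operatorname{tr}G_u}{k}\cdot\frac{\operatorname{tr}G^{-1}}{k}\ge1.$$
It remains to note that $\int1/w-1=\int(w-1)^2/w\ge(\int w^2-1)/\sup\ell$. ∎

### Auxiliary results

To prove Theorems 1 and 2 we need two further lemmas.

**Lemma 3.** *Let $z_1,z_2,\dots$ be centered, jointly Gaussian $d$-vectors such that $C_1^{-1}|f|^2I\le\operatorname{Cov}(\sum f_nz_n)\le C_1|f|^2I$ for all finitely supported $f$. Let $\omega_n\ge\pi n$. With probability at least $1-Ce^{-cd}$, every $f$ with $\sum\omega_n^2f_n^2<\infty$ and $\sum f_nz_n=0$ satisfies*
$$d^2\sum f_n^2\le C\sum\omega_n^2f_n^2.$$
*The constants depend only on $C_1$.*

*Proof.* Let $m=\lfloor c_1d\rfloor$. For a fixed unit vector $f\in\mathbb R^m$, chi-square tail bounds give $|\sum_{n\le m}f_nz_n|^2\in[d/(2C_1),2C_1d]$, except with probability $2e^{-d/16}$. Apply this on a $1/(8C_1)$-net of the sphere with at most $(24C_1)^m$ points. For small $c_1$, outside an event of exponentially small probability,
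$$\Big|\sum_{n\le m}f_nz_n\Big|^2\ge cd\sum_{n\le m}f_n^2\quad\text{for all }f.$$

For a unit vector $a\in\mathbb R^d$, the variable $V_a=\sum_{n>m}(a'z_n)^2/n^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $C_1/m^2$ and sum to at most $C_1/m$. Hence $E\exp(m^2V_a/(4C_1))\le e^{m/2}$, and $\Pr(V_a>C/d)\le e^{-2d}$ for large $C$. Apply this on a $1/2$-net with at most $5^d$ points. Outside another exponentially small event,
$$\Big|\sum_{n>m}f_nz_n\Big|^2\le\frac Cd\sum n^2f_n^2\quad\text{for all }f.$$

If $\sum f_nz_n=0$, the two left sides agree, which bounds $\sum_{n\le m}f_n^2$. Also, $\sum_{n>m}f_n^2\le m^{-2}\sum n^2f_n^2$. ∎

For $g$ in the range of $M$, write $Jg=\sum f_n\sqrt2\sin(\pi ns)$. Then $|g|^2=\sum\pi^2n^2f_n^2$, and $\sum f_nz_n=0$ with $z_n=\int\sqrt2\sin(\pi ns)\,dX$. The $n$th singular value of $J$ is $O(1/n)$. Lemma 3 thus gives, with probability tending to one,

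$$\|JM\|\le C/k,\qquad\operatorname{tr}A\le C\sum_n\min(k^{-2},n^{-2})\le C/k. \tag{8}$$

**A block model.** Fix a partition into intervals $I_1,\dots,I_N$. On $I_i$, take the normalized sines and cosines with frequencies $2\pi n/|I_i|$, $n\ge1$. Denote these functions by $e_\nu$ and their frequencies by $\omega_\nu$. Write $\nu\in I_i$ if $e_\nu$ is supported on $I_i$. Together with the normalized interval indicators, the $e_\nu$ form an orthonormal basis. At most $x/\pi$ of the $\omega_\nu$ lie in $[0,x]$, so $\sum_{\omega_\nu>x}\omega_\nu^{-2}\le1/x$.

Let $J^\circ$ annihilate the indicators and send $e_\nu$ to its mean-zero primitive on its own interval. Let $\mathcal A$ be the $2N$-dimensional space of piecewise affine functions. The range of $J-J^\circ$ lies in $\mathcal A$. If we subtract from a continuous semimartingale $U$ its piecewise linear interpolant, and then the interval means, integration by parts shows that what remains is

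$$-\sum_\nu e_\nu\int(J^\circ e_\nu)\,dU. \tag{9}$$

Call positive semidefinite $k\times k$ matrices $\Gamma_1,\dots,\Gamma_N$ *admissible* if their sum is invertible and each $\Upsilon'\Gamma_i\Upsilon$ has eigenvalues in $[1/C_0,C_0+1]$. Take independent $z_\nu\sim N(0,\Gamma_i)$ for $\nu\in I_i$, and put
$$Y^\circ=\sum_\nu e_\nu z_\nu/\omega_\nu.$$
Let $M^\circ$ project onto the orthogonal complement of the indicators and the components of $Y^\circ$. Put $A^\circ=M^\circ J^{\circ*}J^\circ M^\circ$. By Lemma 3, the event
$$\mathcal E=\{\|J^\circ M^\circ\|\le C/k\}$$
has probability at least $1-Ce^{-cd}$, and $\operatorname{tr}A^\circ\le C/k$ on $\mathcal E$. These constants do not depend on the partition.

Let $\tilde v$ be a step function with values $v_i\in[0,C_0]$, and let $h,t\in[0,1]$. For $\nu\in I_i$ define

$$\rho_i=1+hv_i,\qquad\lambda_\nu=\frac{\rho_i\omega_\nu^2}{k^2}+t,\qquad R=\Big(\frac1k\sum_\nu\frac{z_\nu z_\nu'}{\lambda_\nu}\Big)^{-1},\qquad Q_\nu=\frac{z_\nu'R_\nu z_\nu}k,$$

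where $R_\nu$ is $R$ with the term $\nu$ omitted. By weighted least squares,

$$Q_\nu=\min\Big\{\sum_{\nu'\ne\nu}\lambda_{\nu'}f_{\nu'}^2:\ \sum_{\nu'\ne\nu}f_{\nu'}z_{\nu'}=z_\nu\Big\}. \tag{10}$$

Thus $1/(\lambda_\nu+Q_\nu)$ is the maximum of $f_\nu^2/\sum\lambda_{\nu'}f_{\nu'}^2$ subject to $\sum f_{\nu'}z_{\nu'}=0$.

Substitute $g=k^{-1}\sum\omega_{\nu'}f_{\nu'}e_{\nu'}$. The constraint says that $g$ is in the range of $M^\circ$. The denominator becomes $\langle g,\Theta g\rangle$, where $\Theta=I+hM^\circ\tilde vM^\circ+tk^2A^\circ$. Therefore

$$\frac1{\lambda_\nu+Q_\nu}=\frac{k^2}{\omega_\nu^2}\langle M^\circ e_\nu,\Theta^{-1}M^\circ e_\nu\rangle,\qquad\sum_\nu\frac1{\lambda_\nu+Q_\nu}=k^2\operatorname{tr}(A^\circ\Theta^{-1}). \tag{11}$$

On $\mathcal E$, the constraint implies $\sum\lambda_{\nu'}f_{\nu'}^2\ge c|f|^2$. Hence

$$\lambda_\nu+Q_\nu\ge c(1+\lambda_\nu)\quad\text{for all }\nu\text{ on }\mathcal E. \tag{12}$$

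**Lemma 4.** *Fix the partition, $\tilde v$, $h$ and $t$. Put $a_i=k^{-1}E\operatorname{tr}(\Gamma_iR)$ and $m_i=2/\sqrt{\rho_i(a_i+t)}$. The following hold uniformly over admissible matrices.*

*(i) For large $k$, $c\le a_i\le C$, and $k^{-1}\operatorname{tr}(\Gamma_iR)=a_i+o_p(1)$. Uniformly in $\nu\in I_i$, $EQ_\nu-a_i=O(k^{-1})$ and $E(Q_\nu-a_i)^4=O(k^{-2})$.*

*(ii) We have*
$$\frac1k\sum_{\nu\in I_i}\frac1{\lambda_\nu+Q_\nu}=\frac{|I_i|m_i}4+o_p(1),\qquad\frac1k\sum_{\nu\in I_i}\frac{Q_\nu}{\lambda_\nu+Q_\nu}=\frac{|I_i|m_ia_i}4+o_p(1).$$

*(iii) $a_i=4k^{-1}\operatorname{tr}\big[\Gamma_i\big(\sum_j|I_j|m_j\Gamma_j\big)^{-1}\big]+o(1)$.*

*Proof.* Constants here may depend on the partition. The quantities in the statement, and $\mathcal E$, are invariant under a common nonsingular transformation of the $z_\nu$. We may thus assume $\sum|I_i|\Gamma_i=I$, so that $\|\Gamma_i\|\le C$.

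The smallest singular value of a standard Gaussian $k\times2k$ matrix is below $x\sqrt k$ with probability at most $(4x)^{k+1}$ (Halko et al., 2011, Proposition A.3). Apply this in each interval to the $2k$ lowest-frequency indices other than $\nu$, whose weights $\lambda$ are bounded. It follows that every fixed moment of $\|R_\nu\|$ is bounded for large $k$, uniformly in $\nu$.

The Sherman–Morrison formula gives
$$R_\nu-R=\frac{k^{-1}R_\nu z_\nu z_\nu'R_\nu}{\lambda_\nu+Q_\nu}.$$
This matrix has rank one and lies between $0$ and $R_\nu$. Let $U$ be nonrandom with bounded norm. Then $\operatorname{tr}[\Gamma_iU(R_\nu-R)]$ has $L^4$ norm at most $C/(1+\lambda_\nu)$.

Reveal the $z_\nu$ one at a time. Since $\sum(1+\lambda_\nu)^{-1}=O(k)$, Burkholder's inequality shows that $k^{-1}\operatorname{tr}(\Gamma_iUR)$ is within $O(k^{-1/2})$ of its mean in $L^4$. Conditioning on $R_\nu$ and using the moments of Gaussian quadratic forms, we obtain

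$$k^{-1}z_\nu'UR_\nu z_\nu=k^{-1}E\operatorname{tr}(\Gamma_iUR)+O_{L^4}(k^{-1/2}),\qquad\nu\in I_i. \tag{13}$$

The remainder has mean $O(k^{-1})$. Taking $U=I$ proves (i), apart from $a_i\ge c$. For $t=0$, that bound follows from (12) and (13) at the lowest frequency of $I_i$. It extends to $t>0$ because $R$ increases with $t$.

Comparison with an integral gives

$$\frac1k\sum_{\nu\in I_i}\frac1{\lambda_\nu+a_i}=\frac{|I_i|}\pi\int_0^\infty\frac{dx}{\rho_ix^2+t+a_i}+O(k^{-1})=\frac{|I_i|m_i}4+O(k^{-1}). \tag{14}$$

By (12) and (13), replacing $Q_\nu$ by $a_i$ in the sums in (ii) causes an error of mean absolute value $O(k^{-1/2})$ on $\mathcal E$. This proves (ii).

Finally, $RR^{-1}=I$ yields
$$\frac{\operatorname{tr}U}k=\frac1k\sum_\nu\frac{k^{-1}z_\nu'UR_\nu z_\nu}{\lambda_\nu+Q_\nu}.$$
The same replacement gives $k^{-1}\operatorname{tr}U=k^{-1}E\operatorname{tr}(\Sigma UR)+o(1)$, where $\Sigma=\frac14\sum_j|I_j|m_j\Gamma_j\ge cI$. Take $U=\Sigma^{-1}\Gamma_i$ to obtain (iii). ∎

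### Proof of Theorem 1

By (6) and (8), $\operatorname{Var}(\eta\mid X)=O_p(k^{-3})$. For part (i) it therefore suffices to show that $4k\operatorname{tr}(Av)-\int bv=o_p(1)$.

Let $\epsilon>0$ be small. Write $Z=O^*(\epsilon^a)$ if $|Z|\le\epsilon^aZ_1+Z_2$, where $Z_1$ is bounded in probability uniformly in $d$ and $\epsilon$, and $Z_2=o_p(1)$ for each fixed $\epsilon$. If $a>0$ and $Z$ does not involve $\epsilon$, this implies $Z=o_p(1)$.

**Step 1: $\int bv$ as a derivative.** For $\rho=1+hv$, define $m^{(h)}=1/(\rho\,w[\Gamma/\rho])$. Let $\mu=(2-P)^{-1}v$, so that $0\le\mu\le C_0$. Consider the trial function $u=w/(\rho(1-h\mu))$. Expanding the inverse of $G-h\int\mu\Gamma/w$ gives

$$u^2=w^2\big(1+2h(\mu-v)+O(h^2)\big),\qquad(\mathcal T_{\Gamma/\rho}u)^2=w^2\big(1+h(P\mu-v)+O(h^2)\big).$$

The constants depend only on $C_0$. The linear terms agree, so (4) yields $m^{(h)}=w^{-1}(1-h\mu+O(h^2))$. Self-adjointness of $P$ gives $\int\mu/w=\int bv$. Since $w\ge c$,

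$$\int m^{(0)}-\int m^{(h)}=h\int bv+O(h^2). \tag{15}$$

**Step 2: freezing the coefficients.** Take a partition as in Assumption 1(ii), refined to have mesh at most $\epsilon^4$. Freeze $\Omega$ and $v$ at the left endpoints to obtain $\tilde\Omega$ and $\tilde v$. Let $\tilde X=\int_0^\cdot\tilde\Omega^{1/2}dW$. Let $\tilde\psi_j$ be $\dot\phi_j(\tilde X_j)$ frozen at the left endpoints, and define $\tilde D$ and $\tilde\Delta_j$ accordingly. With an independent $k$-dimensional Brownian motion $W^\dagger$, put

$$\tilde Y=\int_0^\cdot\tilde D\tilde\Omega^{1/2}dW+\sqrt\epsilon\,W^\dagger,\qquad\tilde\Gamma=\tilde D\tilde\Omega\tilde D'+\epsilon I,\qquad\bar\Gamma=\int\tilde\Gamma.$$

We have $\|\Omega^{1/2}-\tilde\Omega^{1/2}\|\le C\epsilon$. Doob's inequality, the Hölder continuity of $X_j$ and Assumption 2 then show that $\sup|\psi_j-\tilde\psi_j|$ has $L^r$ norm at most $C_r\epsilon$ for every $r$. The resolvent identity gives
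$$\|(\tilde\Delta_j+\epsilon I)^{-1}\|\le\|\Delta_j^{-1}\|\big(1+\|\Delta_j-\tilde\Delta_j\|/\epsilon\big).$$
By (7), the right side has moments bounded uniformly in $\epsilon$. Also, $\bar\Gamma\ge C_0^{-1}\operatorname{diag}(\tilde\Delta_j+\epsilon I)$. With $\|\cdot\|_{(4)}=k^{-1/4}\|\cdot\|_4$, Hölder's inequality for Schatten norms therefore gives

$$\sup\|\Gamma\|_{(4)}+\Big\|\Big(\int\Gamma\Big)^{-1}\Big\|_{(4)}+\|\bar\Gamma^{-1}\|_{(4)}=O^*(1),\qquad\sup\|\Gamma-\tilde\Gamma\|_{(4)}=O^*(\epsilon). \tag{16}$$

Let $\tilde\rho=1+h\tilde v$. By (16), Lemma 2(i) and the last argument in the proof of Lemma 1, both $w[\Gamma/\rho]$ and $w[\tilde\Gamma/\tilde\rho]$ lie between $c$ and $O^*(1)$.

For $u=w[\Gamma/\rho]$, the resolvent identity, Hölder's inequality and (16) give $\sup|(\mathcal T_{\tilde\Gamma/\tilde\rho}u)^2-u^2|=O^*(\epsilon)$. Both squares are at least $c$. Define $\tilde m^{(h)}=1/(\tilde\rho\,w[\tilde\Gamma/\tilde\rho])$ and $\tilde w=w[\tilde\Gamma]$. Then (4) implies, uniformly in $h\in[0,1]$,

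$$\sup|\tilde m^{(h)}-m^{(h)}|+\sup|\tilde w-w|=O^*(\epsilon). \tag{17}$$

**Step 3: solving the frozen model.** Condition on the values of $W$ and $W^\dagger$ at the partition points. These determine the values $\Gamma_i$ of $\tilde\Gamma$, which are admissible. The functions $\omega_\nu J^\circ e_\nu$ are orthonormal and orthogonal to the interval indicators. By (9), $\tilde Y$ therefore equals, modulo $\mathcal A$, a process $Y^\circ$ that conditionally follows the block model.

Apply Lemma 4 with $t=0$. The step function with values $u_i=1/(\rho_im_i)$ satisfies $a_i=4\rho_iu_i^2$. Part (iii) thus says that $u^2=(\mathcal T_{\tilde\Gamma/\tilde\rho}u)^2+o(1)$. By (4), $m_i=\tilde m^{(h)}+o(1)$ on $I_i$. Part (ii) and (11) now give
$$4k\operatorname{tr}\big[A^\circ(I+hM^\circ\tilde vM^\circ)^{-1}\big]=\int\tilde m^{(h)}+o_p(1).$$

On $\mathcal E$, the left side is $4k\operatorname{tr}A^\circ-4hk\operatorname{tr}(A^\circ\tilde v)+O(h^2)$. Subtract the cases $h=0$ and $h=\sqrt\epsilon$, and use (15) and (17). This yields

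$$4k\operatorname{tr}(A^\circ\tilde v)=\int bv+O^*(\epsilon^{1/2}). \tag{18}$$

For $h=t=0$, the Gram matrix $S=\int Y^\circ Y^{\circ\prime}$ equals $(kR)^{-1}$. Lemma 4(i) therefore also gives

$$k^{-2}\operatorname{tr}(\bar\Gamma S^{-1})=4\int\tilde w^2+o_p(1)=O^*(1). \tag{19}$$

**Step 4: comparing the projections.** Let $L_\gamma$ project onto the span of $\mathcal A$ and the $e_\nu$ with $\omega_\nu\le\gamma k$. Its rank is at most $\gamma k+2N$. Regard $k$-dimensional processes as operators from $\mathbb R^k$ to $L^2$, and put $\Psi=(I-L_\gamma)(Y-Y^\circ)$.

By Itô's formula and Step 2, the diffusion coefficient of $Y-\tilde Y$ has expected squared Frobenius norm at most $C\epsilon k$. Its drift has expected squared norm at most $Ck$. Use (9), with the Itô isometry for the martingale part and Bessel's inequality for the drift. This gives

$$E\|\Psi\|_2^2\le\frac{C\epsilon}\gamma+\frac C{\gamma^2k}.$$

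Take $\gamma=\epsilon^{1/4}$. Let $\Pi^\circ$ project onto the span of $Y^\circ$. Let $\Pi$ project onto the span of $K$ and the range of $L_\gamma$. The nonzero singular values of $(I-\Pi)\Pi^\circ$ are those of $(I-\Pi)\Psi S^{-1/2}$, and they are at most one. Apply Hölder's inequality to the factorization $\Psi\cdot\bar\Gamma^{-1/2}\cdot\bar\Gamma^{1/2}S^{-1/2}$. With (16) and (19),

$$\|(I-\Pi)\Pi^\circ\|_2^2\le\|\Psi S^{-1/2}\|_{2/3}^{2/3}\le\big(\|\Psi\|_2^2\,\operatorname{tr}\bar\Gamma^{-1}\,\operatorname{tr}(\bar\Gamma S^{-1})\big)^{1/3}=k\,O^*(\epsilon^{1/4}).$$

Now $\|\Pi-\Pi^\circ\|_2^2=\operatorname{rank}\Pi-k+2\|(I-\Pi)\Pi^\circ\|_2^2$. Moreover, $\Pi$ and $\Pi^\circ$ differ from $I-M$ and $I-M^\circ$, respectively, by projections of rank at most $\gamma k+2N$. Hence

$$k^{-1}\|M-M^\circ\|_2^2=O^*(\epsilon^{1/4}). \tag{20}$$

Next take $\gamma=\epsilon^{1/12}$. By (8) and the definition of $\mathcal E$, with probability tending to one,
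$$\|L_\gamma(JM-J^\circ M^\circ)\|_2^2\le C(\gamma k+2N)/k^2.$$
For the complementary part, $(I-L_\gamma)J=(I-L_\gamma)J^\circ$, and this operator has norm at most $1/(\gamma k)$. Together with (20), we obtain $k\|JM-J^\circ M^\circ\|_2^2=O^*(\epsilon^{1/12})$.

Since $\operatorname{tr}(Av)=\|JM\sqrt v\|_2^2$ and $|v-\tilde v|\le\epsilon$, it follows that
$$k\operatorname{tr}(Av)-k\operatorname{tr}(A^\circ\tilde v)=O^*(\epsilon^{1/24}).$$
With (18), this proves (i).

For (ii), include $s$ among the partition points. The left side of (ii) is $k^{-1}\operatorname{tr}[(I-M)1_{[0,s)}]$. The rank of $M-M^\circ$ is at most $2k+N+q+1$. By (20), replacing $M$ by $M^\circ$ therefore costs $O^*(\epsilon^{1/8})$. For $h=t=0$, (11) gives
$$\langle e_\nu,(I-M^\circ)e_\nu\rangle=Q_\nu/(\lambda_\nu+Q_\nu).$$
Lemma 4(ii), the relation $m_ia_i/4=\tilde w+o(1)$ on $I_i$, and (17) complete the proof. ∎

### Proof of Theorem 2

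By linear invariance we may take $Y=W$, so $k=d$. For any fixed partition, (9) produces a block model with $\Gamma_i=I$ and $Y^\circ=W$ modulo $\mathcal A$. Both $M-M^\circ$ and $J-J^\circ$ have bounded rank. Hence $A-A^\circ$ has bounded rank and norm $O_p(d^{-2})$. For bounded $f$,

$$\operatorname{tr}(Af)-\operatorname{tr}(A^\circ f)=O_p(d^{-2}),\qquad\operatorname{tr}(AfAf)-\operatorname{tr}(A^\circ fA^\circ f)=O_p(d^{-4}). \tag{21}$$

Throughout this proof $h=0$, and $t=0$ unless indicated. All the $a_i$ have a common value $a$.

**Step 1: the conditional mean.** Take $N=1$. Use the identity
$$\frac1{\lambda+Q}=\frac1{\lambda+a}-\frac{Q-a}{(\lambda+a)^2}+\frac{(Q-a)^2}{(\lambda+a)^2(\lambda+Q)}.$$
Apply Lemma 4(i), with (12) on $\mathcal E$ and $\lambda_\nu\ge d^{-2}$ on its exponentially unlikely complement. We obtain
$$E\frac1{\lambda_\nu+Q_\nu}=\frac1{\lambda_\nu+a}+O\Big(\frac1{d(1+\lambda_\nu)^2}\Big).$$

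The leverages $Q_\nu/(\lambda_\nu+Q_\nu)$ sum to $d$. Taking expectations and using (14) gives $d=d\sqrt a/2+O(1)$. Thus $a=4+O(1/d)$, and (11) yields $E\operatorname{tr}A^\circ=1/(4d)+O(d^{-2})$.

The law of $A^\circ$ is invariant under rotations of $[0,1)$, viewed as a circle. Averaging over rotations gives $E\operatorname{tr}(A^\circ f)=E\operatorname{tr}A^\circ\int f$.

We next bound the variance of $\operatorname{tr}(A^\circ f)$. Let $Z$ have rows $z_\nu'$. Put $H=\operatorname{diag}(\omega_\nu^{-2})$, $\Xi=H^{1/2}Z$ and $\Xi^+=S^{-1}\Xi^*$. Then $A^\circ=M^\circ HM^\circ$. The differential of $M^\circ$ is $-M^\circ H^{1/2}(dZ)\Xi^+$ plus its adjoint. The gradient of $\operatorname{tr}(A^\circ f)$ with respect to $Z$ therefore has norm

$$2\big\|\Xi^+(HM^\circ f+fM^\circ H)M^\circ H^{1/2}\big\|_2\le C\big(\|\Xi^+H^{1/2}\|_2\|A^\circ\|+\|\Xi^+\|_2\|A^\circ\|^{3/2}\big).$$

Here $\|\Xi^+\|_2^2=\operatorname{tr}S^{-1}\le d^2\|R\|$. Each row of $\Xi^+$ is orthogonal to $d-1$ columns of $\Xi$. Lemma 3, applied to each such set of columns, gives $\|\Xi^+H^{1/2}\|_2\le Cd^{-1}\|\Xi^+\|_2$ outside an event of exponentially small probability.

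Outside such an event, the gradient norm is thus at most $Cd^{-2}\|R\|^{1/2}$. It is always at most $Cd\|R\|^{1/2}$. The Efron–Stein inequality, followed by the Gaussian Poincaré inequality in each $z_\nu$, bounds the variance by $O(d^{-4})$. With (21), for every bounded $f$,

$$\operatorname{tr}(Af)=\frac1{4d}\int f+O_p(d^{-2}). \tag{22}$$

**Step 2: the total and diagonal mass of $A^\circ$.** Take $N$ intervals of equal length and put $\hat A=d^2A^\circ$. For each $t\in[0,1]$, Lemma 4 gives $a=2\sqrt{a+t}+o(1)$ and $a\ge c$. Hence $a\to a(t)=2+2\sqrt{1+t}$. By (11),
$$d^{-1}\operatorname{tr}[\hat A(I+t\hat A)^{-1}]\stackrel{p}{\to}1/a(t).$$
On $\mathcal E$, the left side is $d^{-1}\operatorname{tr}\hat A-t\,d^{-1}\operatorname{tr}\hat A^2+O(t^2)$. Since $a(0)=4$ and $a'(0)=1$, letting $t\to0$ gives

$$d^{-1}\operatorname{tr}\hat A^2\stackrel{p}{\to}1/16. \tag{23}$$

Let $f^\nu$ attain (10) at $t=0$. Any other feasible sequence is $f^\nu+y$ with $\sum y_{\nu'}z_{\nu'}=0$. On $\mathcal E$, its cost at parameter $t$ is at least $Q_\nu(0)+c|y|^2+t|f^\nu+y|^2$. Minimizing over $y$ gives
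$$\frac t{1+Ct}|f^\nu|^2\le Q_\nu(t)-Q_\nu(0)\le t|f^\nu|^2.$$
By Lemma 4(i) and $a'(0)=1$, we have $|f^\nu|^2\to1$ in $L^4$ on $\mathcal E$, uniformly in $\nu$.

Put $g=\sqrt{\lambda_\nu}\,e_\nu-\sum_{\nu'\ne\nu}\sqrt{\lambda_{\nu'}}f^\nu_{\nu'}e_{\nu'}$. This is the shortest vector in the range of $M^\circ$ with its given $\nu$th coordinate. Hence $M^\circ e_\nu=\sqrt{\lambda_\nu}\,g/(\lambda_\nu+Q_\nu)$, and

$$\hat A_{\nu\nu}=\frac{\lambda_\nu(1+|f^\nu|^2)}{(\lambda_\nu+Q_\nu)^2}=\frac{2\lambda_\nu}{(\lambda_\nu+4)^2}+\frac{o(1)}{1+\lambda_\nu}. \tag{24}$$

The $o(1)$ term is in $L^2$ on $\mathcal E$, uniformly in $\nu$. Consequently,

$$\frac1d\sum_{\nu\in I_i}\hat A_{\nu\nu}^2\stackrel{p}{\to}\frac{|I_i|}\pi\int_0^\infty\frac{4x^4\,dx}{(x^2+4)^4}=\frac{|I_i|}{64}. \tag{25}$$

**Step 3: the conditional variance.** Let $\tilde v$ consist of the interval averages of $v$, and let $1+\delta_\nu$ be its value on the support of $e_\nu$. Then

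$$\operatorname{tr}(\hat A\tilde v\hat A\tilde v)=\operatorname{tr}\hat A^2+\sum_\nu\hat A_{\nu\nu}^2\delta_\nu^2+2\sum_\nu(\hat A^2)_{\nu\nu}\delta_\nu+\sum_{\nu\ne\nu'}\hat A_{\nu\nu'}^2\delta_\nu\delta_{\nu'}. \tag{26}$$

The indices fall into groups of $2N$ with equal frequency. The $\delta_\nu$ sum to zero in each group. The law of $\hat A1_{\mathcal E}$ is invariant under orthogonal transformations within groups.

For $\nu\ne\nu'$ in one group, a rotation by $\pi/4$ shows that $\hat A_{\nu\nu'}1_{\mathcal E}$ has the law of $\frac12(\hat A_{\nu\nu}-\hat A_{\nu'\nu'})1_{\mathcal E}$. By (24), these pairs contribute $o_p(d)$ to (26).

Now permute the $\delta_\nu$ uniformly within groups, independently across groups and of $\hat A$. This preserves the laws of the third term of (26) and of the between-group part of the fourth. Given $\hat A$, each is a sum of uncorrelated centered terms, indexed by groups or by unordered pairs of groups. Their conditional variances are at most $C_N\|\hat A\|^2\operatorname{tr}\hat A^2=O_p(d)$. Both are therefore $o_p(d)$.

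Combining (21), (23), (25) and (26),
$$d^3\operatorname{tr}(A\tilde vA\tilde v)\stackrel{p}{\to}\frac1{16}+\frac1{64}\int(\tilde v-1)^2=\frac{3+\int\tilde v^2}{64}.$$

Moreover, $|\operatorname{tr}(AvAv)-\operatorname{tr}(A\tilde vA\tilde v)|\le2C_0\|A\|\operatorname{tr}(A|v-\tilde v|)$. By (8) and (22), $d^3$ times this bound is at most $C\int|v-\tilde v|+o_p(1)$. Letting $N\to\infty$ gives
$$d^3\operatorname{Var}(\eta\mid X)\stackrel{p}{\to}\frac{3+\int v^2}{32}.$$

The largest weight in the conditional chi-square representation of $\eta$ is $O_p(d^{-2})$. This is negligible relative to the conditional standard deviation, which has order $d^{-3/2}$. Lyapunov's theorem therefore applies given $X$. Together with (6) and (22), it proves the claim. ∎

### Proof of Corollary 1

Theorem 2 with $v\equiv1$ gives the expansion of $c_k(\alpha)$. With general $v$, it gives (i).

In (ii), direct substitution shows that $w=\sigma/\int\sigma$ and $Pf=\int fw$. By (5),
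$$b(s)=\frac12\Big(\frac1{w(s)}+w(s)\int\frac1w\Big)=\frac12\int\Big(\frac{\sigma(r)}{\sigma(s)}+\frac{\sigma(s)}{\sigma(r)}\Big)dr.$$
Theorem 1 gives (1). If $\sigma$ is not constant almost everywhere, then $b(s)>1$ for every $s$, whereas $4d\,c_d(\alpha)\to1$.

In (iii), Theorem 1 and Lemma 2(ii) give $4k\eta\ge1+c/\sup\ell+o_p(1)$. The claim follows because $\sup\ell=O_p(1)$. ∎

### Proof of Proposition 1

(i) Here $\ell=(pd)^{-1}\sum_j\psi_j'\Delta_j^{-1}\psi_j$ is an average of i.i.d. terms. By (7), $E\int|\ell-\ell_p|\to0$, where $\ell_p=p^{-1}E(\psi_1'\Delta_1^{-1}\psi_1)$. This density is continuous on $[0,1]$ by dominated convergence.

Extend the Brownian motion beyond time one, and put $\Delta(t)=\int_0^t\psi_1\psi_1'$. By Brownian scaling, $\det\Delta(t)$ has the law of $t^{p(p+1)/2}\det\Delta(1)$. Scaling also shows that
$$\frac d{dt}\log\det\Delta(t)=\psi_1(t)'\Delta(t)^{-1}\psi_1(t)$$
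has expectation $p\,\ell_p(1)/t$. Integrating over $[1,2]$ gives $\ell_p(1)=(p+1)/2$. Thus $\ell_p$ is not constant, so $\int\sqrt{\ell_p}<1$ and Corollary 1(iii) applies.

(ii) Under $\Omega=I$ we have $w\ge\inf\ell\ge1/p$. By Theorem 1, $4k$ times the homoskedastic critical value is at most $p+o(1)$.

Under the break, rescale the regressors so that $\sigma=1$ in the more volatile regime $I^*$ and $\sigma=1/r$ in the other. Replace $\psi_j$ by the vector $\check\psi_j$ of powers $0,\dots,p-1$ of $X_j-X_j(\inf I^*)$. This linear transformation leaves $\ell$ unchanged. Therefore
$$\ell(s)\le\frac{\sigma^2(s)}k\sum_j\sup|\check\psi_j|^2\,\Big\|\Big(\int_{I^*}\check\psi_j\check\psi_j'\Big)^{-1}\Big\|.$$

The summands are i.i.d. By (7), applied on $I^*$, their mean is bounded uniformly in $r\ge1$. With probability tending to one, $\ell\le C\sigma^2$ and hence $w^2\le\ell\sup w\le C^2\sigma^2$, with $C$ independent of $r$. Since $b\ge1/(2w)$, we obtain $\int bv\ge cr$. This exceeds $p$ for large $r$, and Theorem 1 completes the proof. ∎
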